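# The price of data processing for measures of distinguishability between stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The co-emission divergence rate between two hidden Markov processes can be computed from three eigenvalues, but it can increase when data are discarded. We ask whether another divergence rate is as easy to compute and also obeys the data-processing inequality. We prove a dichotomy: on ergodic models with the same allowed words, a rate obeying data processing either takes only the values $0$ and $\infty$ or is #P-hard to evaluate. No symmetry, continuity, additivity or functional form is assumed. We obtain a similar dichotomy at fixed sequence length. We also show that every nontrivial symmetric rate obeying data processing remains NP-hard when one process is a Markov chain, although an asymmetric one is then tractable. The main tool converts the number of solutions of a Boolean formula, exactly, into a shift in the probability of seeing one toss of a biased coin.

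---

Should two processes become easier to tell apart when some of their data are thrown away? If we forbid this, can we still calculate how distinguishable they are? Both questions arise whenever a model is compared with its target. We want a small discrepancy to stay small in everything derived from the outputs, and we want to be able to find out how small it is.

Yang, Binder, Gu and Elliott [1] introduced a family of divergence rates for such comparisons and studied two of its members. Their co-emission divergence rate (CDR) can be computed efficiently from any two hidden Markov models (HMMs), but it can grow when data are discarded. Their fidelity divergence rate (FDR) cannot grow in this way, but their algorithm for it requires deterministic (unifilar) models. The family is very large, so one may hope that a third member has both virtues.

Earlier results leave this open, because they treat particular measures. The $L_k$ distances between HMMs are tractable for even $k$ and NP-hard for odd $k$ [2,3], and Kiefer proved that the trace distance is #P-hard to evaluate [4]. The Kullback–Leibler (KL) divergence and the detection of infinite likelihood exponents are PSPACE-hard [5,6], because it is hard to tell whether one model forbids a word that the other allows. Hardness is also known for the largest likelihood ratio [7] and for a list of divergences between probabilistic circuits [8]. Mu, Pomatto, Strack and Tamuz classified the additive divergences that obey data processing [9], but their theorem does not concern computation, and a divergence rate need not be additive.

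In this Letter, we show that data processing alone forces every nontrivial divergence rate to be #P-hard. We then treat sequences of fixed length, comparison with a Markov chain, and approximation. Complete proofs are in the Supplementary Information.

Let $\mathcal P$ and $\mathcal Q$ be stationary processes over a finite alphabet, and let $P_L$ and $Q_L$ be their distributions on words of length $L$. We call two distributions $E=(p,q)$ on one finite set a *pair*. Any function $\Phi$ from pairs to $[0,\infty]$ with $\Phi(p,p)=0$ defines a rate

$$R(\mathcal P,\mathcal Q)=\limsup_{L\to\infty}\frac1L\,\Phi(P_L,Q_L).\tag{1}$$

The divergence rate that Ref. [1] builds from a normalised distance $D$ is the case $\Phi=-\log_2\sqrt{1-D^2}$.

Write $E\succeq E'$ if a single stochastic map sends $p$ to $p'$ and $q$ to $q'$ [10]. Two pairs are *equivalent* if this holds in both directions. Ref. [1] lists five requirements: non-negativity, symmetry, identity of indiscernibles, model-independence and continuity. Our subject is a sixth.

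6. *Data processing*: $\Phi(E)\ge\Phi(E')$ whenever $E\succeq E'$.

When it holds we call $R$ *monotone*. The FDR, the KL and Rényi rates, and the optimal error exponent for discriminating the two processes are all monotone.

Biased coins provide both our example and our main tool. Let $B_\beta$ be the pair in which heads has probability $(1+\beta)/2$ under $p$ and $(1-\beta)/2$ under $q$, and put $B=B_{1/2}$. In the pair $B_{\beta,\theta}$, this coin is tossed with probability $\theta$, and otherwise a blank is reported.

To see that the CDR is not monotone, take independent tosses of $B$ and replace each tail by one of $j$ equally likely new symbols. No information is gained or lost, yet the CDR becomes

$$-\frac12\log_2\frac{3(j+1)}{\sqrt{(9j+1)(j+9)}},$$

which tends to zero as $j\to\infty$. Merging the new symbols again increases the CDR by an arbitrarily large factor.

We now specify the computational task. A model is an irreducible finite HMM in its stationary state, given by the rational probabilities $T^x_{ij}$ of moving from state $i$ to state $j$ while emitting $x$. Two models are *compatible* if they allow exactly the same words, which excludes the singularities of the KL divergence. To *evaluate* $R$ is to return its value within $2^{-d}$, given compatible models of total bit length $N$ and an integer $d$ in unary. The eigenvalue formula of Ref. [1] evaluates the CDR in polynomial time. Hardness refers to polynomial-time Turing reductions, which may use finitely many constants that depend on the measure.

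Call a monotone rate *trivial* if its only values on compatible models are $0$ and $\infty$.

**Theorem 1.** *A trivial monotone rate can be evaluated in polynomial time. Every other monotone rate is #P-hard to evaluate. This holds even for models on three symbols that share a transition diagram with only one non-deterministic state.*

The first step is to show that a single coin decides which case applies. Let $\rho$ be the value of $R$ on independent tosses of $B$.

**Lemma 1.** *For compatible models of distinct processes, $R(\mathcal P,\mathcal Q)$ is zero if $\rho=0$, infinite if $\rho=\infty$, and positive and finite otherwise.*

A trivial rate therefore reports at most whether the processes are equal, which can be tested in polynomial time [11]. For a nontrivial rate, the difficulty is that we have no formula for it. A reduction can rely only on comparisons that every monotone measure respects. The next lemma supplies these. Throughout, a *formula* is a conjunction of clauses with at most three literals each.

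**Lemma 2.** *Fix rationals $\beta\in(0,1)$ and $\tau\in(0,1/2)$. For every $n$ and every odd $m\ge3$, there is a family of pairs $F_\theta$, $0\le\theta\le1-\tau$, that increases with $\theta$ in the order $\succeq$ and satisfies*

$$B_{\beta,\theta}\preceq F_\theta\preceq B_{\beta,\theta+\tau}.\tag{2}$$

*There is also a rational $\eta\in(0,2^{-n}\tau]$, computable in time polynomial in $n$ and $m$, with the following property. Given a rational $\theta\in[0,1-2\tau]$ and a formula with $n$ variables and $m$ clauses, one can construct in polynomial time two HMMs whose outputs, from a given start state and up to a polynomial length, form a pair equivalent to $F_{\theta+S\eta}$. Here $S$ is the number of solutions of the formula.*

Each solution thus moves the pair one step along the family. If a rate is sensitive to how often the coin is tossed, bisection finds a step across which it increases detectably. Shifting $\theta$ then reveals $S$. Moving a count to a place where a property changes is an idea from Rice-type theorems for circuits [12]. If the rate is not sensitive to this frequency, it gives full weight to arbitrarily rare events, and we show that it is PSPACE-hard.

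**Corollary 1.** *Unless every #P function is computable in polynomial time, every efficiently evaluable rate of the form (1) that is positive and finite on some compatible models violates data processing.*

In particular, the eigenvalue formula for the FDR has no efficient extension to models with even one non-deterministic state, under the same assumption.

The obstruction does not come from the limit in Eq. (1). Suppose that the models are given with start states, together with a length $L$ in unary.

**Theorem 2.** *Let $\Phi$ obey data processing and be finite on pairs with common support. Either $\Phi$ is constant on all such pairs with $p\ne q$, or $\Phi(P_L,Q_L)$ is NP-hard to evaluate. It is #P-hard whenever $\Phi(B_{\beta,\theta})$ varies with $\theta\in(0,1)$ for some rational $\beta\in(0,1)$.*

The last condition holds for every nonzero $f$-divergence, since then $\Phi(B_{\beta,\theta})=\theta\,\Phi(B_\beta)$. It also holds for every continuous metric obeying data processing, since its value is positive and vanishes as $\theta\to0$. The #P-hardness of the trace distance [4] is therefore shared by all of these.

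Often one of the two processes is a simple reference. Here the symmetry requirement of Ref. [1] makes a decisive difference.

**Theorem 3.** *Let $\mathcal Q$ be given as a Markov chain on the output symbols, with the alphabet part of the input. The nontrivial monotone rate $\lim_L L^{-1}\ln\sum_w P_L(w)^2/Q_L(w)$ can then be evaluated in polynomial time. Every nontrivial symmetric monotone rate remains NP-hard to evaluate.*

Finally, one might hope that an efficient measure could at least track the order of magnitude of some monotone rate. This fails for all of them.

**Theorem 4.** *For every nontrivial monotone rate and every $\delta\in(0,1)$, approximating the rate on compatible models within a factor $2^{N^{1-\delta}}$ is NP-hard.*

Here the passage to a rate matters. At fixed length, the trace distance has a randomised approximation scheme with small relative error [13].

In summary, we have classified the divergence rates that obey data processing by their complexity: each is trivial or #P-hard. The failure of data processing for the CDR therefore cannot be repaired, while keeping efficient evaluation, by a better choice of underlying distance.

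These are worst-case results. The hard models use very small probabilities, and most have a periodic clock, which ergodicity permits. The theorems concern high precision or relative error, and do not exclude estimates with modest additive error. We have not determined whether Theorem 3 can be strengthened to #P-hardness, or to a memoryless reference process.

---

# Supplementary Information

Section A collects the facts about pairs that we need and proves Lemma 1. Section B proves Lemma 2, and Section C deduces Theorems 1 and 2. Sections D and E prove Theorems 3 and 4.

## A: Pairs of distributions and their relation to rates

Each outcome $x$ of a pair has a vector $(p(x),q(x))$ in the non-negative quadrant. Outcomes whose vectors lie on one ray can be merged, and split again, without knowing which distribution is in force. Up to equivalence, a pair is therefore described by the formal sum $\sum_x[(p(x),q(x))]$. This sum lies in the real vector space generated by symbols $[a]$ subject to $[\lambda a]=\lambda[a]$ for $\lambda\ge0$.

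A convex combination of pairs describes choosing one at random and reporting both the choice and the outcome. This operation respects $\succeq$. With

$$u=\tfrac12(1+\beta,1-\beta),\qquad v=\tfrac12(1-\beta,1+\beta),\qquad O=[u+v]=[(1,1)],$$

we have $B_\beta=[u]+[v]$ and $B_{\beta,\theta}=\theta B_\beta+(1-\theta)O$.

Fix a monotone rate $R$, and let $r(E)$ be its value on independent repetitions of $E$. Thus $\rho=r(B)$. We use five facts.

**(A1) Cones.** *Let $[a]+[a']$ be a pair with $a,a'$ linearly independent. If every outcome vector of $E$ lies in the cone they span, then $[a]+[a']\succeq E$.*

Write the vector of $x$ as $K(x)a+K'(x)a'$ with $K,K'\ge0$. These vectors sum to $(1,1)=a+a'$, so $K$ and $K'$ each sum to one. They form the required stochastic map.

**(A2) Scaling.** *If $(P_{f(L)},Q_{f(L)})\succeq(P'_L,Q'_L)$ for all large $L$, and $f(L)/L\to c\in(0,\infty)$, then $R(\mathcal P',\mathcal Q')\le cR(\mathcal P,\mathcal Q)$.*

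This follows directly from Eq. (1). In particular, $r$ respects $\succeq$, and $r(E^{\otimes j})=j\,r(E)$.

**(A3) Upper bound.** *If $a>0$ and $|\ln(P_L/Q_L)|\le aL$ on all words that either process allows, then $R(\mathcal P,\mathcal Q)\le7a\rho$.*

The majority of $j$ tosses of $B$, with ties broken at random, errs with probability at most $\frac12(\sqrt3/2)^j$, by the Bhattacharyya bound. It is thus a coin with odds at least $(2/\sqrt3)^j>e^{j/7}$. Take $j=\lceil7aL\rceil$ and apply (A1) and (A2).

A *generator* for a pair $E$ on words of length $\ell$ consists of two HMMs whose first $\ell$ outputs have the two distributions. We require a common transition diagram, a common start state, and states that record the time. Delete unreachable states, and let both models return to the start after $\ell$ steps by emitting a new marker $\diamond$. This gives compatible irreducible models.

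**(A4) Repetition.** *The rate between these models is $r(E)/(\ell+1)$.*

A stationary window of length $(j+1)(\ell+1)$ contains $j$ independent complete rounds after its first marker. Conversely, a window of length $L$ can be cut from $\lceil L/(\ell+1)\rceil+1$ independent rounds at a uniformly random offset. Apply (A2) in both directions.

The last fact is needed only in Sections D and E. For a pair with common support, let $E^*=(q,p)$ and

$$\mathcal D_t(E)=\frac1{t-1}\ln\sum_xp(x)^tq(x)^{1-t},$$

extended to $t=1$ by continuity. This Rényi divergence is additive under $\otimes$, non-decreasing in $t$, and at most $\max\ln(p/q)$. For two such pairs, each with $p\ne q$, Mu et al. [9, Proposition 3 of the arXiv version] prove

$$\sup\Big\{\frac ji:E^{\otimes i}\succeq E'^{\otimes j}\Big\}=\inf_{t\ge1/2}\min\Big\{\frac{\mathcal D_t(E)}{\mathcal D_t(E')},\frac{\mathcal D_t(E^*)}{\mathcal D_t(E'^*)}\Big\}.$$

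Their infimum runs over $t>0$, but orders below $1/2$ repeat these ratios. With (A2), this gives the following.

**(A5) Rényi comparison.** *If both ratios are at least $c>0$ for all $t\ge1/2$, then $r(E)\ge c\,r(E')$.*

*Proof of Lemma 1.* For compatible models there is an $a>0$ such that every allowed word of length $L$ has probability at least $e^{-aL}$ under both. Hence $R\le7a\rho$ by (A3).

If the processes differ, some word has different probabilities under them. Compare its empirical frequency with the midpoint of the two values. By large deviations for finite irreducible Markov chains [14], both errors of this test are at most $e^{-cL}$ for some $c>0$ and all large $L$. The cone of the test then contains all vectors with likelihood ratio between $2e^{-cL}$ and $e^{cL}/2$. For $L=\lceil2j/c\rceil$, these include the outcome vectors of $B^{\otimes j}$. Hence $\rho\le(2/c)R$ by (A1) and (A2). ∎

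## B: Proof of Lemma 2

We let a hidden branch check a single clause, as is standard in hardness proofs for automata [15], and add random masks in the manner of randomised encodings [16]. The masks make the output pair depend on the formula only through its number of solutions. A finite-difference identity then turns this dependence into a coin toss. The first two steps work for every $m\ge2$.

*Masking.* Let $\sigma=S/2^n$, and let $M$ be the least power of two exceeding $m$. Let $w=(x,z_1,\dots,z_m)$ be a uniformly random binary word, encoding an assignment $x$ and residues $z_i\in\mathbb Z_M$. Put $e_i(x)=1$ if $x$ violates clause $i$, and $e_i(x)=0$ otherwise. Define

$$c_i=e_i(x)+z_i-z_{i+1}\in\mathbb Z_M,\qquad z_{m+1}=z_1,$$

and let $k(w)$ be the number of nonzero $c_i$.

Given $x$, the tuple $(c_i)$ is uniform among the $M^{m-1}$ tuples with sum $e=\sum_ie_i(x)$. Since $M>m$, this sum vanishes exactly when $x$ is a solution. Summing over the characters of $\mathbb Z_M$ shows that the number of $k$-tuples of nonzero residues with sum $e$ is

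$$\frac1M\Big[(M-1)^k+(-1)^k\big(M\mathbf 1_{e=0}-1\big)\Big].$$

The distribution of $k(w)$ is therefore

$$\pi_\sigma(k)=\binom mkM^{-m}\Big[(M-1)^k+(-1)^k(M\sigma-1)\Big].\tag{S1}$$

*The generator.* Take a list of *segments* $(a_y,a'_y)$, whose ends are rational vectors, each zero or strictly positive, with $\sum_ya_y=\sum_ya'_y=(1,1)$.

Both models secretly choose $i\in\{1,\dots,m\}$ uniformly and emit $w$ while computing $c_i$. They then emit a label $y$, with probability given by $a_y$ if $c_i=0$ and by $a'_y$ otherwise. The first model uses the first coordinate, and the second model uses the second.

A state need only record $i$, the time, the status of clause $i$ and one residue. The label is spelled in binary by a tree of states. The models thus have polynomial size and a common diagram, in which only the start state is non-deterministic.

Averaging over $i$, the outcome $(w,y)$ has vector $2^{-|w|}\big(a_y+\frac{k(w)}m(a'_y-a_y)\big)$. By Eq. (S1), the generated pair is

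$$E_\sigma=\sum_{y,k}\pi_\sigma(k)\Big[a_y+\frac km(a'_y-a_y)\Big]=E_0+\sigma M^{1-m}\sum_y\Delta(a_y,a'_y),\tag{S2}$$

where

$$\Delta(a,a')=\sum_{k=0}^m(-1)^k\binom mk\Big[a+\frac km(a'-a)\Big].$$

Rescaling both ends by $\lambda\ge0$ multiplies $\Delta$ by $\lambda$, and exchanging them multiplies it by $(-1)^m$. If both ends lie on one ray, then $\Delta=0$, because $m\ge2$.

*The identity.* Consider the grid of points $iu+jv$ with $0\le i,j\le2m$, and all segments of $m$ unit steps along its rows or columns. We claim that

$$B_\beta-O=[u]+[v]-[u+v]$$

is a linear combination of their differences $\Delta$.

It suffices to show that any linear functional $\phi$ annihilating these differences also annihilates $B_\beta-O$. Put $f(i,j)=\phi([iu+jv])$. Its $m$th differences vanish along every row and column. Hence $f$ agrees on the grid with a polynomial of degree less than $m$ in each variable.

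The relation $[2a]=2[a]$ gives $f(2i,2j)=2f(i,j)$ for $0\le i,j\le m$. By the degree bound, this is an identity of polynomials, so every monomial has total degree one. Thus $f(1,0)+f(0,1)-f(1,1)=0$, which proves the claim.

The coefficients solve a linear system with $O(m^2)$ equations and unknowns, whose integer entries have $O(m)$ bits. Gaussian elimination finds a rational solution in polynomial time. As $m$ is odd, we can absorb its signs by reversing segments, and its magnitudes by rescaling them. We obtain segments in the cone of $u$ and $v$ with

$$\sum_y\Delta(a_y,a'_y)=B_\beta-O.$$

*Normalisation.* Rescale all segments by a rational $\lambda\in(0,1]$ of polynomial bit length, so that the coordinates of $\sum a_y$ and $\sum a'_y$ in the basis $u,v$ are at most one. Add one segment on the ray of $u$ and one on the ray of $v$ to make both sums equal to $u+v$. These two segments have $\Delta=0$. Equation (S2) becomes

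$$E_\sigma=E_0+\kappa\sigma(B_\beta-O),\qquad\kappa=\lambda M^{1-m}.$$

The pair $E_0$ depends only on $m$ and $\beta$, and $O\preceq E_0\preceq B_\beta$ by (A1). Define

$$F_\theta=\tau E_0+\theta B_\beta+(1-\tau-\theta)O,\qquad\eta=2^{-n}\tau\kappa.$$

This family is increasing and satisfies Eq. (2). Finally, rescale the segments by $\tau$ and add three with equal ends, at $\theta u$, $\theta v$ and $(1-\tau-\theta)(1,1)$. The generated pair is then

$$\tau E_\sigma+\theta B_\beta+(1-\tau-\theta)O=F_{\theta+S\eta}.\qquad∎$$

## C: Proof of Theorem 1 and Theorem 2

We first treat measures that are sensitive to how often the coin is tossed.

**Lemma 3.** *Let $\Psi$ be a real-valued function on pairs with common support that respects $\succeq$. Suppose that $\Psi(B_{\beta,\theta})$ is not constant in $\theta\in(0,1)$, for some rational $\beta\in(0,1)$. Then evaluating $\Psi$ on the output of a generator is #P-hard.*

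*Proof.* Counting the solutions of a formula is #P-hard [17], and repeating clauses makes $m$ odd and at least three. Fix rationals $0<\theta_1<\theta_2<1$ and $\gamma>0$ with

$$\Psi(B_{\beta,\theta_2})-\Psi(B_{\beta,\theta_1})\ge\gamma.$$

Apply Lemma 2 with $\tau=\frac12\min(\theta_1,1-\theta_2)$. The function $h(\theta)=\Psi(F_\theta)$ is non-decreasing. By Eq. (2), it increases by at least $\gamma$ on $[\theta_1-\tau,\theta_2]\subseteq[\tau,1-2\tau]$. We can query $h$ there by using an unsatisfiable formula of the same size.

Suppose that $h$ increases by at least $g$ on an interval. Evaluate it within $g/24$ at the ends and the midpoint, and keep the half with the larger estimated increase. The true increase on that half is at least $g/3$. After $j=\lceil\log_2(1/\eta)\rceil$ steps, we have

$$0<\theta^+-\theta^-\le\eta,\qquad h(\theta^+)-h(\theta^-)\ge3^{-j}\gamma.$$

For $1\le s\le2^n$, apply Lemma 2 to the given formula with $\theta=\theta^+-s\eta$, which lies in $[0,1-2\tau]$. The resulting value is $h(\theta^++(S-s)\eta)$. It is at least $h(\theta^+)$ if $S\ge s$, and at most $h(\theta^-)$ otherwise. Polynomially many digits separate these cases, and binary search on $s$ finds $S$. ∎

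The remaining measures need a second construction. Take deterministic automata $A_1,\dots,A_m$ on binary words, and a rational $0<\epsilon<1/m$. In one round, both models secretly enter a special branch with probability $\epsilon$, and otherwise choose $i$ uniformly. They emit a word $w$, whose law does not depend on the branch or the model, followed by a label:

- The special branch emits a sign $\pm$ by tossing $B_\beta$.
- Branch $i$ emits a fair sign if $A_i$ rejects $w$, and a blank if it accepts.

Blank outcomes have likelihood ratio one. If $k$ automata reject $w$, then given $w$ and the presence of a sign, the sign is a coin of bias

$$\frac{\epsilon\beta}{\epsilon+(1-\epsilon)k/m}.\tag{S3}$$

This equals $\beta$ if $k=0$ and is at most $m\epsilon\beta$ otherwise.

In particular, let the automata check the clauses of a formula, let $w$ be a uniform assignment, and call the resulting pair $G$. Keeping only the sign that follows one fixed solution, or else applying (A1), gives

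$$G\succeq B_{\beta,\,2^{-n}\epsilon}\ \text{ if }S>0,\qquad G\preceq B_{m\epsilon\beta}\ \text{ if }S=0.\tag{S4}$$

*Proof of Theorem 2.* Lemma 3 gives the last assertion. We may therefore assume that $\Phi(B_{\beta,\theta})$ is independent of $\theta\in(0,1)$ for every rational $\beta\in(0,1)$.

Suppose that $\Phi(E)<\Phi(E')$ for two pairs, each with common support and $p\ne q$. Merge the outcomes of $E$ according to whether $p>q$. Then (A1) gives $E\succeq B_{\beta_1}$ for some rational $\beta_1\in(0,1)$. For rationals $\beta,\theta<1$ close enough to one,

$$E'\preceq B_{\beta\theta}\preceq B_{\beta,\theta},$$

where the second step replaces blanks by fair tosses.

Take $\epsilon=\beta_1/m$ in Eq. (S4). If $S=0$, then $\Phi(G)\le\Phi(E)$. If $S>0$, then $\Phi(G)\ge\Phi(B_{\beta,2^{-n}\epsilon})=\Phi(B_{\beta,\theta})\ge\Phi(E')$. This fixed gap decides satisfiability. ∎

*Proof of Theorem 1.* Lemma 1 and the equality test [11] dispose of trivial rates, so let $0<\rho<\infty$. If $r(B_{1/2,\theta})$ varies with $\theta\in(0,1)$, apply Lemma 3 to $\Psi=r$ and use (A4).

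Otherwise $r(B_{1/2,\theta})$ is a constant $g_0$, which is positive by Lemma 1. We reduce from the PSPACE-complete problem of deciding whether deterministic automata $A_1,\dots,A_m$ accept a common binary word [18].

Use the second construction with $\beta=1/2$. To produce $w$, emit $0$, $1$ and $\diamond$ with equal probabilities until the first $\diamond$. Spell the label with two further bits, and begin a new round. After unreachable states are deleted, the models are irreducible and have the form stated in the theorem.

Suppose first that there is no common word. By Eq. (S3), each round has log-likelihood ratio at most $2\operatorname{artanh}(m\epsilon/2)\le2m\epsilon$ in absolute value. A window of length $L$ is determined by the at most $L$ rounds that meet it, together with its offset in the first. The stationary probability of these data is the product of the round probabilities divided by the mean round length, which is the same for both models. Hence (A3) gives

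$$R\le14m\epsilon\rho.\tag{S5}$$

Suppose next that there is a common word $w$. We can take $|w|<U$, where $U$ is the product of the sizes of the automata. Call a round an *alarm* if it has word $w$ and a non-blank label. In a window of length $j(U+8)$, let $X$ count the complete alarms that begin after the first marker. This count is observable. It has the same law under both models, since they differ only in the signs. Given $X$, the signs of these alarms are independent tosses of $B$.

Cut the window into $j$ blocks of length $U+8$. Whatever the state at the start of a block, there is time to finish any pending label, emit a marker and its label, and complete an alarm. Under both models this has conditional probability at least some $\theta\in(0,1)$, independent of $j$. Hence $X$ stochastically dominates a binomial variable with parameters $(j,\theta)$.

Discard tosses according to a monotone coupling with this variable, and place the rest in uniformly chosen positions among $j$ slots, leaving the others blank. This stochastic map produces $B_{1/2,\theta}^{\otimes j}$. However small $\theta$ is, (A2) gives

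$$R\ge\frac{g_0}{U+8}.\tag{S6}$$

Fix a positive rational $c<\min(1,g_0/(28\rho))$, and set $\epsilon=c/(m(U+8))$, which has polynomial bit length. The bound (S5) is then less than half of (S6), so $O(\log U)$ digits separate the two cases. Evaluation is PSPACE-hard, and therefore #P-hard. ∎

## D: Comparison with a Markov chain

We begin with the tractable rate in Theorem 3. It uses only an integer power and division by a deterministic model, operations known to be tractable at finite length [8].

Index a transfer matrix by the triples $(i,j,x)$ for which both hidden states $i,j$ of $\mathcal P$ can be entered while emitting $x$. Set

$$\mathbb E_{ijx,\,i'j'x'}=\frac{T^{x'}_{ii'}\,T^{x'}_{jj'}}{Q(x'|x)},$$

with the entry zero if $Q(x'|x)=0$. Let $\varpi$ be the stationary distribution of the hidden states. Then $\sum_wP_L(w)^2/Q_L(w)$ is $\mathbb E^{L-1}$ contracted with $(\varpi T^x)_i(\varpi T^x)_j/Q_1(x)$ on the left and with the all-ones vector on the right. Both vectors are strictly positive. The rate is thus the logarithm of the spectral radius of $\mathbb E$, which can be evaluated in polynomial time.

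Now let $R$ be nontrivial, monotone and symmetric. The tractable rate shows that data processing alone cannot prove hardness here. We construct pairs in which solutions increase the Rényi divergences in one direction by far more than they can decrease those in the other, and then use symmetry.

*Construction.* Repeat a clause if necessary to make $m$ even, and keep $M$ and $\sigma$ from Section B. Put

$$\sigma_1=2^{-n},\qquad s_0=4m\log_2(2^{n+2}M^m),\qquad W=2^{n+m+s_0+3}(Mm)^m,\qquad\zeta=W^{-4}.$$

All have polynomial bit length, and $\zeta<2^{-200}$. Write $\Lambda=\ln(1/\zeta)$. Let $E_\sigma$ be the pair (S2) for the three segments

$$a_1=\tfrac14(\zeta,1),\qquad a_2=\tfrac14(3\zeta,1),\qquad a'_1=a'_2=\tfrac14(2\zeta,1),\qquad a_3=a'_3=(1-\zeta,\tfrac12).$$

The second coordinate is constant on each segment. Under the second model, the label is therefore independent of $w$.

Emit the label as one symbol, append one symbol from an explicitly listed pair $C$ with common support, and tag every symbol with its position in the round. The second process is now a Markov chain. By (A4), an algorithm for this restricted problem evaluates $r(E_\sigma\otimes C)$.

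Equation (S2) lists $E_0$ and $E_{\sigma_1}$ explicitly, each with at most $3(m+1)$ outcomes. We can thus evaluate

$$Y(\sigma)=r(E_\sigma\otimes E_0^*)+r(E_\sigma\otimes E_{\sigma_1}^*)$$

for the given formula, and also $Y(0)$. It remains to prove that

$$Y(\sigma)>Y(0)+\rho\zeta\quad\text{whenever }\sigma\ge\sigma_1,\tag{S7}$$

since polynomially many digits then decide satisfiability.

**Lemma 4.** *For every $t\ge1/2$:*

*(i) $\mathcal D_t(E_\sigma)$ and $\mathcal D_t(E^*_\sigma)$ lie in $[1/2,\Lambda]$;*

*(ii) $\mathcal D_t(E_\sigma)\ge\mathcal D_t(E_{\sigma'})-5\zeta^2$ whenever $\sigma\ge\sigma'$;*

*(iii) $\mathcal D_t(E^*_\sigma)$ is non-decreasing in $\sigma$, and $\mathcal D_t(E^*_{\sigma_1})\ge\mathcal D_t(E^*_0)+\zeta^{3/4}$.*

*Proof.* By continuity we may assume $t\ne1$. For $E_\sigma$, the sum $\sum p^sq^{1-s}$ equals

$$Z_\sigma(s)=\frac12(2-2\zeta)^s+\frac{\zeta^s}4\sum_k\pi_\sigma(k)\Big[\Big(1+\frac km\Big)^s+\Big(3-\frac km\Big)^s\Big].\tag{S8}$$

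We have $(t-1)\mathcal D_t(E_\sigma)=\ln Z_\sigma(t)$ and $(t-1)\mathcal D_t(E^*_\sigma)=\ln Z_\sigma(1-t)$.

All likelihood ratios lie in $[\zeta,2]$, and

$$Z_\sigma(1/2)\le2^{-1/2}+\tfrac12\sqrt{3\zeta}<e^{-1/4}.$$

This proves (i).

The function $Z_\sigma(s)$ is affine in $\sigma$. By Eq. (S1) and the mean value theorem for finite differences, its slope is

$$\frac{M\zeta^s}{4(Mm)^m}\,s(s-1)\cdots(s-m+1)\,\big(\xi_1^{s-m}+\xi_2^{s-m}\big)\tag{S9}$$

for some $\xi_1\in[1,2]$ and $\xi_2\in[2,3]$. As $m$ is even, for $s\le2$ the slope is zero or has the sign of $s(s-1)$. This proves (ii) for $t\le2$, and the monotonicity in (iii).

For $t>2$, the first term of $Z_\sigma(t)$ is at least one and is independent of $\sigma$. The remainder lies in $[0,5\zeta^2]$. This completes (ii).

For the increase in (iii), put $s=1-t\le1/2$. Suppose first that $s\ge-s_0$. We use

$$Z_\sigma(s)\le\max(1,\zeta^s),\qquad|(s-1)\cdots(s-m+1)|\ge\tfrac12,\qquad\xi_1^{s-m}\ge2^{-s_0-m}.$$

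By Eq. (S9), the increase is at least

$$\frac{|Z_{\sigma_1}(s)-Z_0(s)|}{|s|\max(1,\zeta^s)}\ge\frac{\zeta^{1/2}}W=\zeta^{3/4}.$$

Suppose instead that $s<-s_0$. Since $\pi_0(0)=0$, we have $Z_0(s)\le(\zeta(1+1/m))^s$. The term $k=0$ gives $Z_{\sigma_1}(s)\ge2^{-n-2}M^{-m}\zeta^s$. The increase is therefore at least

$$\ln\Big(1+\frac1m\Big)-\frac{\ln(2^{n+2}M^m)}{s_0}\ge\frac1{4m}\ge\zeta^{3/4}.\qquad∎$$

*Proof of Eq. (S7).* By (i), every product $E_\sigma\otimes E^*_{\sigma'}$ has Rényi divergences in $[1,2\Lambda]$, in both directions. Its log-likelihood ratios are at most $2\Lambda$ in absolute value. Since $\mathcal D_t(B)\le\ln3<2$, facts (A5) and (A3) give

$$\rho/2\le r(E_\sigma\otimes E^*_{\sigma'})\le14\Lambda\rho.$$

Symmetry of $R$ implies $r(E_{\sigma_1}\otimes E_0^*)=r(E_0\otimes E^*_{\sigma_1})$. These two terms cancel in the difference

$$Y(\sigma_1)-Y(0)=r(E_{\sigma_1}\otimes E^*_{\sigma_1})-r(E_0\otimes E_0^*).$$

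By (ii) and (iii), each Rényi divergence of the first product exceeds that of the second by at least $\zeta^{3/4}-5\zeta^2\ge\zeta^{3/4}/2$. Their ratio is thus at least $1+\zeta^{3/4}/(4\Lambda)$, and (A5) yields

$$Y(\sigma_1)-Y(0)\ge\frac{\rho\,\zeta^{3/4}}{8\Lambda}.$$

Replacing $\sigma_1$ by $\sigma\ge\sigma_1$ in the first factor lowers each Rényi divergence by at most $5\zeta^2$. By (A5), each term of $Y$ retains at least a fraction $1-5\zeta^2$ of its value. Hence

$$Y(\sigma)-Y(0)\ge\rho\Big(\frac{\zeta^{3/4}}{8\Lambda}-140\Lambda\zeta^2\Big)>\rho\zeta,$$

where the last step uses $\zeta<2^{-200}$. This proves Theorem 3. ∎

## E: Approximation of monotone rates

Let $K\ge2$ be an integer. Use the pair $G$ of Eq. (S4) with

$$\beta=\tfrac12,\qquad\epsilon=\frac1{2^{n+3}m^2K},\qquad\theta=2^{-n}\epsilon,\qquad B'=B_{m\epsilon/2}.$$

We first show that $r(B_{1/2,\theta})\ge K\,r(B')$.

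Put $H=\frac12\ln3$ and $h=\operatorname{artanh}(m\epsilon/2)\le m\epsilon$. Then $Kh^2\le\theta/8$ and $Kh\le1/8$. With $s=2t-1\ge0$,

$$(t-1)K\mathcal D_t(B')=K\ln\frac{\cosh hs}{\cosh h},\qquad(t-1)\mathcal D_t(B_{1/2,\theta})=\ln\Big(1-\theta+\theta\frac{\cosh Hs}{\cosh H}\Big).$$

Both expressions vanish at $s=1$. The derivative of the first with respect to $s$ is $Kh\tanh hs\le\min(\theta s,1)/8$. The derivative of the second is

$$\frac{\theta H\sinh Hs}{(1-\theta)\cosh H+\theta\cosh Hs}.$$

If $\theta\cosh Hs\le\cosh H$, this is at least $\theta sH^2/(2\cosh H)\ge\theta s/8$. Otherwise $s>1$, and it is at least $\frac12H\tanh H>1/8$.

Integrating from $s=1$ and dividing by $t-1$ gives $\mathcal D_t(B_{1/2,\theta})\ge K\mathcal D_t(B')$ for all $t\ge1/2$. Each of these pairs is equivalent to itself with $p$ and $q$ exchanged, so (A5) proves the claim.

By Lemma 1, $0<r(B')<\infty$. Equation (S4) now gives

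$$\frac{r(G)}{r(B')}\ge K\ \text{ if }S>0,\qquad\frac{r(G)}{r(B')}\le1\ \text{ if }S=0.$$

Up to the known factor in (A4), the numerator and denominator are rates between compatible models. Their bit lengths are at most $N_0=\nu\log_2K$, where the integer $\nu$ is polynomial in the size of the formula.

Choose $\log_2K=(5\nu)^{\lceil1/\delta\rceil}$, so that the reduction takes polynomial time. The approximation factor on either instance is at most $\Gamma=2^{N_0^{1-\delta}}$, and $\Gamma^4\le K^{4/5}<K$. Two calls to the approximation algorithm give an estimated ratio of at least $K/\Gamma^2$ if the formula is satisfiable, and at most $\Gamma^2$ otherwise. These ranges are disjoint, which proves Theorem 4. ∎
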